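# Practical tracking of a gentle unknown trajectory with a multi-rotor UAV: One controller state is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boss, Srivastava, and Khalil track an unknown trajectory with an $n$-rotor UAV using a controller with $30+n$ states. We determine how far this number can be reduced on their model, with bounded rotor commands and noise-free measurements. Suppose that the reference acceleration, the disturbances, and their first three time derivatives are bounded by a small constant $L$, and that the third derivatives have a known Lipschitz constant $K$. Then a time-invariant controller with one scalar state brings the tracking error exponentially below any prescribed tolerance, from a fixed region around hover. Neither $L$ nor the region shrinks with the tolerance. The last state cannot be removed. For large enough $K$, every locally Lipschitz memoryless controller that respects a given angular velocity bound leaves a worst-case position error of at least a constant times $L^5$. This holds even if it is given the time, the linear and angular velocities, and four derivatives of the reference. The one-state construction is an existence result and uses very large gains.

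## I. Introduction

A multi-rotor landing on a moving ground vehicle may have access to only two positions and its own attitude. Its velocities, its rotor speeds, the wind, and the maneuver of the ground vehicle must be inferred from the history of these signals. We ask how many controller states this requires.

Boss, Srivastava, and Khalil [1] use an extended high-gain observer (EHGO) with 30 states, together with $n$ simulated rotor speeds. Their observer analysis leaves a residual error that shrinks as the gain grows. We take the corresponding practical guarantee as our goal: exponential convergence to any prescribed error tolerance. Near hover, each horizontal position is five integrations away from the rotor commands, so one might expect several states to be indispensable.

The standard nonlinear separation theorems use observers whose dimension grows with the number of quantities to be estimated [2]–[4]. Recent multi-rotor designs add input integrators [5] or account for the actuators in the observer [6]. The closest result on controller order that we know is the Brasch–Pearson theorem [7], which gives pole placement with two states for the hover linearization of a quadrotor. It does not address unknown references or command limits. We know of no earlier one-state time-invariant design for the nonlinear tracking problem.

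Several of our tools have precedents. Alternating observation and action appears in [8], and differentiation by integration against test functions in [9]. Accumulating a multivariable function in one register is familiar from narrow neural networks [10]. The shifted grids in the Appendix follow Kolmogorov [11]. Our lower bound develops the standard trace obstruction in Brockett's problem of memoryless time-varying stabilization [12].

The main difficulty is that a time-invariant controller with one state has no room for both a register and a clock. We use the motion of the vehicle as the clock, and show that tracking survives when this clock stops. Our contributions are the following.

- We prove an error floor proportional to $L^5$ for locally Lipschitz memoryless controllers without rotor speed measurements, under a bound on angular velocity and for large enough $K$ (Theorem 1).
- We show that one state can reproduce, in time average and on a compact set, any continuous feedback of the plant state and the unknown inputs with two derivatives, provided the feedback reduces to position and yaw feedback when the clock is slow (Theorem 2).
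- We obtain arbitrarily accurate tracking with one state for small, fixed $L$ (Theorem 3). For large enough $K$, the least order is therefore exactly one (Corollary 1).

Our disturbances are functions of time and are required to be smoother than those in [1]. We make no claim about measurement noise.

Section II gives the model and Section III the controller. Section IV contains the proofs. Section V treats a chain of integrators, and Section VI concludes.

## II. System Dynamics

### A. Multi-rotor Dynamics

Let $\rho=p-p_r$ be the position of the multi-rotor relative to the reference. Let $\theta=(\phi,\vartheta,\psi)\in(-\frac\pi2,\frac\pi2)^2\times(-\pi,\pi)$ be its Euler angles and $R=R(\theta)$ its rotation matrix. The model of [1] is
$$
\begin{aligned}
\ddot\rho&=-\frac{u_f}{m}R\mathbf e_z+g\mathbf e_z+d,\\
\ddot\theta&=f(\theta,\dot\theta)+G(\theta)\tau+\sigma,\\
\tau_m\dot\omega&=u-\omega,\\
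(u_f,\tau)&=F(\omega):=bM(\omega_1^2,\dots,\omega_n^2)^\top .
\end{aligned}\tag{1}
$$
Here $d=\sigma_\rho-\ddot p_r$, and $\sigma_\rho,\sigma$ are disturbances. For $\sigma=0$, the second equation expresses $J\dot\Omega+\Omega\times J\Omega=\tau$ in Euler angles. Thus $f$ is smooth and quadratic in $\dot\theta$, and $G$ is smooth and invertible, with $G=J^{-1}$ at level attitudes.

The lag $\tau_m>0$ is fixed. The command $u$ and the rotor speeds $\omega$ lie in $U=[0,\omega_{\max}]^n$.

**Assumption 1 (Hover).** The matrix $M\in\mathbb R^{4\times n}$ has rank four and its first row consists of ones. For $F_h=(mg,0,0,0)$, the componentwise square root $\omega_h=\sqrt{M^+F_h/b}$ lies in $\operatorname{int}U$, where $M^+$ is the pseudo-inverse.

Write
$$y=(\rho,\theta),\qquad e=(\rho,\psi),\qquad x_m=(y,\dot y),\qquad x=(x_m,\omega).$$
Hover is $x_h=(0,\omega_h)$. Our controller measures only $y$. We use $\operatorname{sat}(v)=v/\max\{1,|v|\}$.

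### B. Reference and Disturbances

Let $w=(d,\sigma)$ and $\mathbf w=(w,\dot w,\ddot w,w^{(3)})$.

**Assumption 2 (Unknown Inputs).** The signal $w$ belongs to the class $\mathcal W(L,K)$ of $C^3$ functions such that $|\mathbf w(t)|\le L$ for all $t\ge0$ and $w^{(3)}$ is $K$-Lipschitz.

The position and velocity of the reference are unrestricted. Put $\mathbf x=(x,\mathbf w)$ and $\mathbf x^-=(x,w,\dot w,\ddot w)$.

For a compact set $\mathcal X$ of states, a *flight in $\mathcal X$* is a solution of (1) on an interval $[0,T]$ with $x(t)\in\mathcal X$, measurable $u(t)\in U$, and $w\in\mathcal W(L,K)$. Along all such flights, $\mathbf x(t)$ has a common Lipschitz constant.

## III. Control Design

### A. State Feedback with Lag Compensation

We start from the feedback linearizing law of [1]. Fix positive gains $\beta_1,\beta_2,\gamma_1,\gamma_2$ and set
$$B=g\mathbf e_z+d+\gamma_1\rho+\gamma_2\dot\rho,\qquad u_f^*=m|B|.$$
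Where $B_z>0$, let $\theta_r$ be the attitude with zero yaw and $R(\theta_r)\mathbf e_z=B/|B|$. Let $\theta_r',\theta_r''$ be its derivatives computed along (1) with $u_f$ replaced by $u_f^*$. Define
$$
\begin{aligned}
\tau^*&=G^{-1}\big[\theta_r''-\beta_1(\theta-\theta_r)-\beta_2(\dot\theta-\theta_r')-f-\sigma\big],\\
F^*&=(u_f^*,\tau^*),\qquad \omega^*=\sqrt{M^+F^*/b}.
\end{aligned}
$$
These are functions of $(x_m,w,\dot w,\ddot w)$. The tracking error and the error in thrust and torque are
$$q=(\rho,\dot\rho,\theta-\theta_r,\dot\theta-\theta_r'),\qquad s=F(\omega)-F^*.$$
On an interval where $s=0$, the error $\xi=\theta-\theta_r$ satisfies the cascade
$$
\begin{aligned}
\ddot\xi+\beta_2\dot\xi+\beta_1\xi&=0,\\
\ddot\rho+\gamma_2\dot\rho+\gamma_1\rho&=|B|\,[R(\theta_r)-R(\theta)]\mathbf e_z .
\end{aligned}\tag{2}
$$
Fix $\lambda>0$ such that all characteristic roots of the two left-hand sides have real part less than $-\lambda$.

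To compensate for the rotor lag, put
$$\bar\kappa(x,\mathbf w)=\omega^*+\tau_m\dot\omega^*,$$
where $\dot\omega^*$ is the true derivative along (1). For any input, $\tilde\omega=\omega-\omega^*$ satisfies
$$\tau_m\dot{\tilde\omega}=-\tilde\omega+u-\bar\kappa(x,\mathbf w).\tag{3}$$

Let $\mathcal D$ be the open set of states at which, for $\mathbf w=0$, we have $B_z>0$ and $\omega,\omega^*,\bar\kappa\in\operatorname{int}U$. The *nominal system* is (1) on $\mathcal D$ with $w=0$ and $u=\bar\kappa(x,0)$. In the local coordinates $(q,\tilde\omega)$, its linearization at hover is block triangular and Hurwitz by (2) and (3). Let $\mathcal A\subset\mathcal D$ be the region of attraction of hover for this system.

### B. One-State Controller Design

We now construct a controller of the form
$$\dot z=a_0(y)+a_1(y)z-a_3(y)z^3,\qquad u=H(z,y)\in U,\qquad z\in\mathbb R,\tag{4}$$
with smooth coefficients, $a_3>0$, and $H$ locally Lipschitz.

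The data are a compact set $\mathcal X$, an accuracy $0<\eta<1/10$, a smooth scalar *clock* $c(e)$, and continuous $U$-valued laws $\kappa(\mathbf x^-)$ and $\kappa^0(e)$. With $\dot c=\nabla c(e)\cdot\dot e$, we require that for some $\nu>0$,
$$\Delta:=\kappa-\kappa^0=0\quad\text{whenever }|\dot c|\le\nu.\tag{5}$$
The controller will repeatedly compute a scalar code for $\Delta$, hold it, and apply the decoded command.

*Code.* The Appendix gives an integer $Q\ge n/\eta$, continuous maps $\operatorname{enc}_j:[-\omega_{\max},\omega_{\max}]^n\to[0,1]$, and Lipschitz maps $\operatorname{dec}_j:\mathbb R\to\mathbb R^n$, for $1\le j\le Q$. All vanish at zero, and for every $\Delta$,
$$|\operatorname{dec}_j(\operatorname{enc}_j\Delta)-\Delta|\le\eta\quad\text{for all but at most $n$ values of }j.\tag{6}$$
Choose $\eta_1\in(0,1)$ with $\eta_1\operatorname{Lip}(\operatorname{dec}_j)\le\eta$ for all $j$, and set
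$$\epsilon=\frac{\eta_1\nu}{48},\qquad t_0=\frac1{2\epsilon\eta_1^2},\qquad \nu_0=\min\Big\{\nu,\frac{\eta}{2t_0}\Big\}.\tag{7}$$

*Readings.* Let $\pi_0=0$, and let $\pi_i$ be $\eta'$ times the $i$-th coordinate vector of $\mathbb R^n$. Choose $\eta'>0$ and a smooth $\hat\kappa(e)$ so that, on $\mathcal X$, all the *probes* $\hat\kappa+\pi_i$ lie in $U$ and within $\eta$ of $\kappa^0$.

While probe $i$ is applied, $y$ is $C^5$ and its first five derivatives are smooth functions of $\mathbf x$. Computing derivatives under that probe, define
$$I_{i,\ell,Y}(\mathbf x)=\Big(\frac1{\dot c}\frac d{dt}\Big)^{\ell}\frac{Y}{|\dot c|},\qquad 0\le\ell\le4,\quad Y\in\{1,y_1,\dots,y_6\}.$$
The vector $I$ of all these *readings* is continuous on each of the compact sets
$$\mathcal K_\pm=\{\mathbf x:\ x\in\mathcal X,\ |\mathbf w|\le L,\ \pm\dot c\ge\nu_0/2\}.$$

*Programs.* By Lemma 1 below, for each $j$ and each sign there is a finite sum such that
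$$\Big|\operatorname{enc}_j\Delta-\frac1{|\dot c|}\sum_{i=1}^P\alpha_i\exp(\mu_i\cdot I)\Big|\le\frac{\eta_1}6\quad\text{on }\mathcal K_\pm.\tag{8}$$
Starting from $z=0$, this sum is produced by the recursion
$$z\leftarrow\big(z+\alpha_i/|\dot c|\big)\exp\big((\mu_i-\mu_{i+1})\cdot I\big),\qquad i=1,\dots,P,\tag{9}$$
with $\mu_{P+1}=0$. Split each exponential into one factor per reading. This gives a finite *program* consisting of a reset followed by additions and multiplications.

*Cells.* Put $\varsigma=c(e)/h$, with $h>0$ small. Divide the $\varsigma$-axis into unit cells and assign them types $1,\dots,Q$ cyclically. We describe a cell of type $j$ as if it were $[0,1]$.

Place the instructions of the program for $(j,+)$ on disjoint closed windows in $(0,\eta)$, from left to right. Place those for $(j,-)$ in $(1-\eta,1)$, from right to left. On each window take a smooth $\varphi\ge0$ with integral one and support in the interior of the window. Define the dynamics as follows.

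| Instruction | Value of $h\dot z$ |
|---|---|
| Reset | $-\Lambda\varphi(\varsigma)z^3$ |
| Add $\alpha/\lvert\dot c\rvert$ | $\alpha\varphi(\varsigma)$ |
| Multiply by $\exp(\mu I_{i,\ell,Y})$ | $\mu(-h)^{-\ell}\varphi^{(\ell)}(\varsigma)\,Yz$ |
| Hold, on $[\eta,1-\eta]$ | $-\epsilon z^3$ |

Let the hold coefficient decrease smoothly to zero before the nearest windows, and set the right-hand side to zero elsewhere. Finally, add $-\epsilon_0z^3$ everywhere, with $\epsilon_0>0$.

The command is
$$u=\operatorname{proj}_U\Big[\hat\kappa(e)+\pi(\varsigma)+\sum_j\varpi_j(\varsigma)\operatorname{dec}_j(z)\Big].\tag{10}$$
Here $\pi$ is smooth, takes values in the convex hull of the $\pi_i$, and equals $\pi_i$ on every window that uses a reading of probe $i$. The smooth cutoff $\varpi_j\in[0,1]$ is supported in the *action zone* $[2\eta,1-2\eta]$ of cells of type $j$, and equals one on $[3\eta,1-3\eta]$.

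This controller has the form (4). The parameters $\Lambda,h,\epsilon_0$ are chosen in Lemma 2.

### C. Output Feedback Control

Let $\mathcal X_0\subset\mathcal A$ be a compact set of initial states. The converse Lyapunov theorem [13, Theorem 4.17] gives a smooth function $V$ on $\mathcal A$ that is positive definite about $x_h$, has compact sublevel sets, and has a negative definite derivative along the nominal system. Choose $V_0>0$ with $\mathcal X_0\subset\{V\le V_0\}$. Let $\mathcal X=\{V\le V_0+1\}$, and let $\mathcal X'\subset\mathcal D$ be a compact neighborhood of $\mathcal X$.

Let $X_0(e)$ be the mechanical state that is level and at rest, with position error and yaw $e$. On the compact set of $e$ for which $(X_0(e),\omega)\in\mathcal X'$ for some $\omega$, define
$$\omega_0(e)=\omega^*(X_0(e),0),\qquad s_0(e)=F_h-F^*(X_0(e),0).$$
Extend both continuously to $\mathbb R^4$, keeping $\omega_0$ in a compact box inside $\operatorname{int}U$.

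Let $N$ be a right inverse of $F'(\omega_h)=2bM\operatorname{diag}(\omega_h)$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. For small $r>0$ and integers $k>10$, set
$$
\begin{aligned}
c_k(e)&=\frac1k\sum_{i=1}^4 2^i\sin(ke_i),\qquad \chi_k=\chi(k\dot c_k),\\
\kappa_k^0&=\omega_0(e)-rN\operatorname{sat}(ks_0(e)),\\
\kappa_k&=\chi_k\big[\bar\kappa(x,0)-rN\operatorname{sat}(ks)\big]+(1-\chi_k)\kappa_k^0 .
\end{aligned}\tag{11}
$$
For small $r$ and $L$, these laws are well defined on $\mathcal X$ and take values in $U$. They depend only on $\mathbf x^-$ and satisfy (5) with $\nu=1/k$. Let $\mathcal C_k$ be the controller of Section III-B for these data, with $\eta=1/k$.

## IV. Stability Analysis

We first rule out memoryless controllers. We then analyze the register, the clock, and the closed loop.

### A. Error Floor Under Memoryless Feedback

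A *memoryless controller* is a locally Lipschitz, $U$-valued function of
$$(t,\ p,\ \dot p,\ R,\ \Omega,\ p_r,\ \dot p_r,\dots,p_r^{(4)}).$$
As in [1], rotor speeds are not measured. In this subsection $R$ may range over all of $SO(3)$.

**Theorem 1 (Error Floor Without Memory).** For every $\bar\Omega>0$ there are $c_0,K_0>0$, depending only on $\bar\Omega$ and the vehicle, with the following property. Let $0<L\le1$, let the disturbances be zero, and fix a memoryless controller. For almost every $x(0)$, there is a horizontal reference with $(-\ddot p_r,0)\in\mathcal W(L,K_0)$ for which the solution fails to satisfy
$$\limsup_{t\to\infty}|\Omega|<\bar\Omega\quad\text{and}\quad\limsup_{t\to\infty}|\rho|<c_0L^5.\tag{12}$$
A solution that leaves the domain of the controller counts as a failure.

*Proof.* We construct a ground vehicle that makes the closed loop expand volume whenever tracking is accurate. Let $\Pi=[I_2\ \ 0]$, $p_r=\Pi^\top\zeta$ with $\zeta\in\mathbb R^2$, and $E=\Pi R\Pi^\top$. The lateral acceleration error in body axes is
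$$A=\Pi R^\top\ddot\rho=\Pi R^\top(g\mathbf e_z-\ddot p_r).$$
Its second derivative $\ddot A$ is a smooth function of $(R,\Omega,\omega,\ddot\zeta,\zeta^{(3)},\zeta^{(4)})$. It contains $\zeta^{(4)}$ only through the term $-E^\top\zeta^{(4)}$.

Let $\chi_0(\Omega)$ be a smooth, compactly supported cutoff equal to one for $|\Omega|\le2\bar\Omega$. Generate the reference by
$$
\Big(\frac d{dt}+1\Big)^5\zeta=L_1\operatorname{sat}(v/L_1),\qquad
v=-\Big(11+\frac n{\tau_m}\Big)\chi_0(\Omega)E\ddot A,\tag{13}
$$
with $|\zeta^{(j)}(0)|\le L_1$ for $j\le4$. The filter is stable, so $|\zeta^{(j)}(t)|\le C_1L_1$ for $j\le5$, with an absolute constant $C_1$. Take $L_1=L/(2C_1)$.

On the support of $\chi_0$, the arguments of $\ddot A$ and their time derivatives are bounded independently of the controller and of $L$, because $u,\omega\in U$. Hence $A^{(3)}$ is bounded there and $\dot v$ is bounded at all times. Every reference generated by (13) therefore lies in the stated class, for a fixed $K_0$.

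Put $\delta=c_0L^5$, with $c_0\le1$. Let $\mathcal G_T$ be the set of joint initial states of the two vehicles for which $|\Omega(t)|\le\bar\Omega$ and $|\rho(t)|\le\delta$ for all $t\ge T$. Take a smooth $\varphi$ supported in $(0,1)$ with integral one, and set $\varphi_h(t')=\varphi(t'/h)/h$ with $h=\delta^{1/5}$. For solutions from $\mathcal G_T$ and $t\ge T$, four integrations by parts give
$$
\begin{aligned}
\ddot A(t)&=\int\varphi_h(t')\ddot A(t+t')\,dt'+O(h)\\
&=\int\frac{d^2}{dt'^2}\big[\varphi_h''(t')\Pi R^\top(t+t')\big]\rho(t+t')\,dt'+O(h)\\
&=O(\delta h^{-4}+h)=O(c_0^{1/5}L).
\end{aligned}
$$
For small $c_0$, it follows that $|v|\le L_1/2$. Thus the saturation and the cutoff are inactive near these solutions after time $T$.

We compute the divergence there, using Haar measure for $R$ and Lebesgue measure for the other variables. The rigid-body equations contribute zero. The rotor equations contribute $-n/\tau_m$, since $u$ does not depend on $\omega$. Adding the contribution of (13), the divergence is
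$$-\frac n{\tau_m}-10+\Big(11+\frac n{\tau_m}\Big)\operatorname{tr}(EE^\top)\ge1,$$
because $\operatorname{tr}(EE^\top)=1+R_{33}^2$.

Liouville's formula, which holds for locally Lipschitz vector fields, now gives for the flow $\Phi_t$
$$\operatorname{vol}(\Phi_t\mathcal G_T)\ge\exp(t-T)\operatorname{vol}(\Phi_T\mathcal G_T),\qquad t\ge T.$$
All these images lie in one bounded set. In particular, $\dot\rho$ is bounded because $\rho$ and $\ddot\rho$ are. Hence $\Phi_T\mathcal G_T$ has volume zero, and so does $\mathcal G_T$, since $\Phi_T$ is locally bi-Lipschitz.

Every joint initial state satisfying (12) lies in $\mathcal G_T$ for some integer $T$. By Fubini's theorem, almost every $x(0)$ admits an initial state of (13) for which (12) fails. By uniqueness, replaying the resulting $p_r(t)$ as a fixed reference produces the same solution. ∎

### B. Convergence of the Stored Command

**Lemma 1 (Existence of Programs).** On each of $\mathcal K_\pm$, the readings determine $\mathbf x^-$, and sums satisfying (8) exist.

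*Proof.* For each probe, the readings give $1/|\dot c|$, $y/|\dot c|$, and their first four derivatives with respect to $c$. The sign of $\dot c$ is known. The quotient and chain rules therefore give $y,\dot y,\dots,y^{(4)}$ under that probe.

The values of $\rho^{(3)}$ under probes $i$ and $0$ differ by
$$-\frac{2b\eta'\omega_i}{m\tau_m}R\mathbf e_z.$$
This determines $\omega_i$. The first two equations of (1) then determine $w$. Differentiating them twice under probe $0$ determines $\dot w$ and $\ddot w$.

Consequently, the continuous function $|\dot c|\operatorname{enc}_j\Delta$ is constant on the fibers of $I$. By compactness, it is a continuous function of $I$ on $I(\mathcal K_\pm)$. Finite sums of exponentials $\exp(\mu\cdot I)$ form an algebra that contains the constants and separates points. The Stone–Weierstrass theorem gives (8), since $1/|\dot c|\le2/\nu_0$. ∎

The next lemma also covers clocks that stop or reverse inside a program.

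**Lemma 2 (Stored Value).** Choose $\Lambda$ large, then $h$ small, then $\epsilon_0$ small. Along every closed-loop flight in $\mathcal X$, from any $z(0)$,
$$|z(t)-\operatorname{enc}_j\Delta(t)|\le\eta_1\tag{14}$$
whenever $t\ge\sqrt h$ and $\varsigma(t)$ is in an action zone of type $j$.

*Proof.* Suppose first that $|\dot c(t)|\le\nu_0$. For small $h$, we have $|\dot c|\le2\nu_0$ on $[t-t_0h,t]$. By (7), $\varsigma$ moves by at most $\eta$ on this interval, so it stays in the hold zone. There $\frac d{dt}z^{-2}\ge2\epsilon/h$ unless $z=0$. Whatever its earlier value,
$$|z(t)|\le(2\epsilon t_0)^{-1/2}=\eta_1.$$
Since $\Delta(t)=0$ by (5), this proves (14).

Now suppose that $\dot c(t)>\nu_0$; the negative case is symmetric. For small $h$, we have $\dot c\ge\dot c(t)/2$ on $[t-2h/\nu_0,t]$. Hence $\varsigma$ entered the cell from the left at most $2h/\dot c(t)$ time units earlier and has increased since. During this passage, $\mathbf x$ stays in $\mathcal K_+$ and within $O(h)$ of $\mathbf x(t)$.

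After the reset window,
$$|z|\le\big(\max_{\mathcal X}|\dot c|\,/\,2\Lambda\big)^{1/2},$$
regardless of its earlier value. Omit the term $-\epsilon_0z^3$ for the moment. On a multiplication window, (10) is exactly the required probe, independently of $z$. Changing variables to $\varsigma$ and integrating by parts gives
$$
\frac1h\int(-h)^{-\ell}\varphi^{(\ell)}(c/h)\,Y\,dt'
=\int\varphi(\varsigma)I_{i,\ell,Y}\,d\varsigma
=I_{i,\ell,Y}(\mathbf x(t))+o(1).
$$
On an addition window, similarly, $h^{-1}\int\varphi(c/h)\,dt'=1/|\dot c(t)|+o(1)$. Both errors vanish uniformly as $h\to0$.

The windows thus execute (9) with vanishing errors. The program is fixed and finite, so large $\Lambda$ and small $h$ leave $z$ within $\eta_1/3$ of $\operatorname{enc}_j\Delta(t)$. In particular, $|z|\le2$.

After the program, $|z|$ can only decrease. If $\dot c(t)\le\nu$, the desired value is zero and the error does not grow. Otherwise the hold lasts at most $2h/\nu$ and changes $z$ by at most $16\epsilon/\nu=\eta_1/3$.

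Finally, fix $h$ and restore the omitted term. The value after the reset, the coefficients, and the remaining time are bounded uniformly over flights. By Gronwall's inequality, a small enough $\epsilon_0$ changes $z(t)$ by at most $\eta_1/3$. ∎

**Theorem 2 (Emulation with One State).** For the data of Section III-B, including condition (5), the parameters can be chosen so that every closed-loop flight in $\mathcal X$, from any $z(0)$, satisfies
$$\Big|\int_{t_1}^{t_2}\big(u-\kappa(\mathbf x^-)\big)\,dt\Big|\le C\eta(1+t_2-t_1)$$
for all $t_1\le t_2$ in its interval of definition. The constant $C$ depends only on $n$ and $\omega_{\max}$.

*Proof.* Partition time into intervals of length $\sqrt h$ and consider any interval except the first.

If $|\dot c|\le\nu/2$ at its start, then $\Delta=0$ throughout it for small $h$. Lemma 2 and (10) give $|u-\kappa|\le2\eta$, since projection onto $U$ is nonexpansive.

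Otherwise $\dot c$ has relative variation $O(\sqrt h)$, and $\varsigma$ travels at least $\nu/(4\sqrt h)$. For each $j$, the fraction of time spent in the part $[3\eta,1-3\eta]$ of cells of type $j$ is therefore $(1-6\eta)/Q+o(1)$. Apply (6) to the value of $\Delta$ at the start of the interval. For all but $n$ types, Lemma 2 and uniform continuity give $|u-\kappa|\le3\eta+o(1)$ during that time. The remaining fraction of time is at most $7\eta+o(1)$, and there $|u-\kappa|\le\sqrt n\,\omega_{\max}$.

Sum over the intervals. The first interval and the two incomplete intervals at the ends have total length at most $3\sqrt h$, which we take below $\eta$. ∎

### C. When the Clock Stops

The clocks in (11) run for almost all the time that $e$ is moving.

**Lemma 3 (Running Clock).** If $e^k\to e$ in $C^1([0,T],\mathbb R^4)$, then $\chi_k$, evaluated along $e^k$, tends to one in measure on $\{t:\dot e(t)\ne0\}$.

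*Proof.* It suffices to consider a compact interval on which $\dot e\ne0$. If the claim fails, then along a subsequence there are subintervals $[t_k,t_k+1/k]$ on a fixed positive fraction of which $|\dot c_k|\le2/k$. Pass to a further subsequence with $t_k\to t_*$ and $ke^k(t_k)\to a$ modulo $2\pi$. With $v=\dot e(t_*)\ne0$,
$$\dot c_k(t_k+t'/k)\longrightarrow\sum_{i=1}^4 2^iv_i\cos(a_i+t'v_i)$$
uniformly for $t'\in[0,1]$.

Among the terms of highest frequency, the largest amplitude exceeds the sum of the others. The limit is therefore a nonzero analytic function. Its zero set has measure zero, which contradicts the fixed positive fraction. ∎

When $e$ is not moving, the default law $\kappa_k^0$ is accurate enough.

**Lemma 4 (Stopped Clock).** There is $\bar e>0$ such that, for small $L$, the following holds on every flight in $\mathcal X$. At almost every time with $\dot e=0$,
$$\bar\kappa(x,0)=\omega_0(e)+O(L),\tag{15}$$
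and, if also $|e|\le\bar e$,
$$|s-s_0(e)|\le\tfrac12|s_0(e)|.\tag{16}$$
The constants do not depend on $K$.

*Proof.* The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Thus $\ddot\rho=0$ and $\ddot\psi=0$ almost everywhere on $\{\dot e=0\}$. At those times,
$$u_fR\mathbf e_z=m(g\mathbf e_z+d).$$
This determines $u_f$, roll, and pitch as smooth functions of $(\psi,d)$. Apply the same fact twice to the differences between roll and pitch and these functions. This determines $\dot\theta$ and $\ddot\theta$, and then (1) determines $\tau$.

We obtain smooth maps $X,\bar F$ such that
$$x_m=X(e,\mathbf w),\qquad F(\omega)=\bar F(e,\mathbf w)$$
almost everywhere on $\{\dot e=0\}$. They describe the motion that holds $e$ constant, and they satisfy $X(e,0)=X_0(e)$ and $\bar F(e,0)=F_h$.

For small $L$, we have $(X_0(e),\omega)\in\mathcal X'$. The function $\bar\kappa(x,0)$ depends on $\omega$ only through $F(\omega)$. Its term $\dot\omega^*$ vanishes at $(x_m,F)=(X_0(e),F_h)$, where the mechanical state is stationary. This proves (15).

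For small $e$, we have $s=S(e,\mathbf w)$ at these times, where
$$S(e,\mathbf w)=\bar F(e,\mathbf w)-F^*(X(e,\mathbf w),\mathbf w).$$
Here $S(e,0)=s_0(e)$. Also $S(0,\mathbf w)=0$, because the motion that holds $e=0$ is the solution $q\equiv0$ of (2). Smoothness gives
$$|s-s_0(e)|\le CL|e|.$$

It remains to bound $s_0$ from below. At $X_0(e)$ with $\mathbf w=0$, the first two derivatives of $B$, computed with $u_f=u_f^*$, are vertical and $O(|e|)$. Hence $\theta_r',\theta_r''=O(|e|^2)$, and
$$s_0(e)=\Big(-m\gamma_1\rho_z,\ \ \beta_1J\big(\gamma_1\rho_y/g,\,-\gamma_1\rho_x/g,\,\psi\big)^\top\Big)+O(|e|^2).$$
The linear part is invertible. Thus $|s_0(e)|\ge|e|/C$ near zero, and (16) follows for small $L$. ∎

### D. Stability Under Output Feedback

**Theorem 3 (Tracking with One State).** Let $\mathcal X_0\subset\mathcal A$ be compact. There are $L_0,C_*>0$ such that, for every $K\ge0$ and $\delta>0$, some time-invariant controller of the form (4) has the following property. For all $x(0)\in\mathcal X_0$, $z(0)\in\mathbb R$, and $w\in\mathcal W(L_0,K)$, the solution $(x,z)$ is bounded and
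$$|q(t)|\le C_*\exp(-\lambda t)+\delta\qquad\text{for all }t\ge0.\tag{17}$$

*Proof.* We use the controllers $\mathcal C_k$ with $L=L_0=r^2$. The number $r$ will be fixed independently of $K$ and $\delta$. Constants in $O(\cdot)$ do not depend on $r$ or $K$.

*Step 1: Limit flights.* Consider flights in $\mathcal X$ on $[0,T]$ under $\mathcal C_k$, with $k\to\infty$, arbitrary admissible signals, and arbitrary values of $z(0)$. Along a subsequence, $\mathbf x$ converges uniformly. The inputs, the weights $\chi_k$, and the vectors
$$v_k=\chi_k\operatorname{sat}(ks)+(1-\chi_k)\operatorname{sat}(ks_0)$$
converge weak-\* in $L^\infty$ to limits $u$, $\bar\chi$, and $v$. Since (1) is affine in the input, the limit is a flight with input $u$. We call it a *limit flight*.

By Theorem 2 and (11),
$$u=\bar\kappa(x,0)+(1-\bar\chi)\big[\omega_0(e)-\bar\kappa(x,0)\big]-rNv.$$
Lemma 3 gives $\bar\chi=1$ almost everywhere on $\{\dot e\ne0\}$, and (15) applies on the complement. Hence, almost everywhere,
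$$u=\bar\kappa(x,0)-rNv+O(r^2),\qquad |v|\le1.\tag{18}$$

Where $s\ne0$ and $\dot e\ne0$, we have $v=s/|s|$. Where $s\ne0$, $\dot e=0$, and $|e|\le\bar e$, inequality (16) shows that $s_0\ne0$ and that the angle between $s_0$ and $s$ is at most $\pi/6$. There $v$ is a convex combination of $s/|s|$ and $s_0/|s_0|$. Therefore
$$v\cdot s\ge|s|/2\quad\text{almost everywhere on }\{|e|\le\bar e\}.\tag{19}$$

*Step 2: Limit flights converge exactly.* By (18), a limit flight solves the nominal system with an $O(r)$ perturbation. For small $r$, the function $V$ decreases at a uniform rate on $\mathcal X$ outside a small fixed neighborhood of hover. Near hover, a quadratic Lyapunov function for the Hurwitz linearization gives an ultimate bound $O(r)$.

Thus every limit flight starting in $\{V\le V_0\}$ stays there. It also satisfies $|x-x_h|=O(r)$ after a time $T_1$ that is independent of the flight and of $T$. Take $r$ so small that this implies $|e|\le\bar e$ and $V\le V_0/2$.

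For $t\ge T_1$, equations (3) and (18) give
$$\tau_m\dot{\tilde\omega}=-\tilde\omega-rNv+O(r^2).$$
The quantities $\tilde\omega$, $\dot{\tilde\omega}$, $\dot\omega^*$, and $\omega-\omega_h$ are all $O(r)$. Since $s=F(\omega)-F(\omega^*)$,
$$
\begin{aligned}
\tau_m\dot s&=\tau_mF'(\omega)\dot{\tilde\omega}+\tau_m\big[F'(\omega)-F'(\omega^*)\big]\dot\omega^*\\
&=-s-rv+O(r^2).
\end{aligned}
$$
By (19), we can now fix $r$ so that $\tau_m\frac d{dt}|s|\le-r/4$ almost everywhere on $\{s\ne0\}$. Hence $s=0$ after a uniform time $T_2\ge T_1$.

From then on (2) holds, and the right-hand side of its second equation is $O(|\xi|)$. Since $q$ is uniformly bounded before $T_2$, there is $C_*$ such that every limit flight starting in $\{V\le V_0\}$ satisfies
$$|q(t)|\le C_*\exp(-\lambda t).\tag{20}$$

*Step 3: A finite value of $k$.* Given $K$ and $\delta$, choose $T\ge T_1$ with $C_*\exp(-\lambda T)\le\delta/2$. We claim that, for large $k$, every closed-loop solution starting in $\{V\le V_0\}$ has three properties:

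1. It stays in $\mathcal X$ on $[0,2T]$.
2. It satisfies $V(x(T))\le V_0$.
3. It satisfies $|q(t)|\le C_*\exp(-\lambda t)+\delta/2$ on $[0,2T]$.

The cubic term in (4) keeps $z$ bounded while $x\in\mathcal X$, so solutions exist until they leave $\mathcal X$. Suppose the first property fails along a sequence, and pass to a subsequence whose exit times converge to $t_*$. The common Lipschitz bound gives $t_*>0$. It also gives a limit flight that exceeds the level $V_0$ shortly before $t_*$, contradicting Step 2. If the second or third property fails along a sequence, uniform convergence contradicts $V(x(T))\le V_0/2$ or (20).

Fix such a $k$. The controller is time-invariant, $z(0)$ was arbitrary, and $\mathcal W(L_0,K)$ is invariant under forward time shifts. We can therefore restart the claim at $T,2T,3T,\dots$. This gives $x(t)\in\mathcal X$ for all $t$ and $|q(t)|\le\delta$ for $t\ge T$. Together with the third property, it proves (17). ∎

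**Corollary 1 (Least Controller Order).** Let $\mathcal X_0\subset\mathcal A$ be compact with nonempty interior. Let $L>0$ be sufficiently small, and let $K\ge K_0$, where $K_0$ is given by Theorem 1 for $\bar\Omega=1$. Consider locally Lipschitz, $U$-valued controllers that measure $(p,p_r,\theta)$. The least number of states with which every tolerance $\delta>0$ in (17) can be achieved, on $\mathcal X_0$ and $\mathcal W(L,K)$, is one. This holds whether or not time-varying controllers are allowed.

*Proof.* Theorem 3 gives one state. For small $L$ and $\delta$, inequality (17) implies $\limsup|\Omega|<1$, because $x_m\to0$ as $(q,\mathbf w)\to0$. By Theorem 1, a memoryless controller then requires $\delta\ge c_0L^5$. ∎

## V. Example

A chain of integrators shows how the construction differs from linear compensation. Consider $y^{(\varrho)}=u$ with $\varrho\ge2$ and only $y$ measured. A proper linear time-invariant controller needs at least $\varrho-1$ states to make the loop Hurwitz. With fewer, the characteristic polynomial has no term of degree $\varrho-1$.

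Now let $\kappa$ be any locally Lipschitz stabilizing state feedback with values in $U=[-1,1]$. Take $c=y$ and $\kappa^0(y)=\kappa(y,0,\dots,0)$, and blend $\kappa$ with $\kappa^0$ using the weight $\chi(k\dot y)$. Readings of orders up to $\varrho-1$ determine the state, so Lemmas 1 and 2 and Theorem 2 apply with the same arguments.

In a limit flight, $u=\kappa$ almost everywhere on $\{\dot y\ne0\}$. Almost everywhere on $\{\dot y=0\}$, the higher derivatives in the state vanish as well, and so $\kappa^0=\kappa$. The limit flights are therefore exactly the state feedback trajectories. Step 3 above then gives convergence to any prescribed neighborhood of the origin, from any compact subset of the region of attraction. One nonlinear state suffices for this practical stabilization, however large $\varrho$ is.

## VI. Conclusion and Future Directions

For small smooth inputs and exact measurements, the $30+n$ controller states of [1] can be reduced to one without limiting the attainable tracking accuracy. The one-state controller works on any given compact subset of the nominal region of attraction, with an input bound that depends on that subset. For large enough $K$, no further reduction is possible.

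The construction has large gains and very fine spatial structure, so it is not a proposal for flight hardware. It shows that, in this setting, a lower bound of two or more states would have to involve a further restriction, such as noise or limited gain. The least order under those restrictions remains open. So do the largest admissible $L$ and the sharpness of the exponent five in Theorem 1.

## Appendix

***Scalar Codes for Vector Commands:*** Let $Q\ge n/\eta$ be an integer and $a=\eta/\sqrt n$. For $j=1,\dots,Q$, remove from $[-\omega_{\max},\omega_{\max}]^n$ every point having a coordinate at distance less than $a/(4Q)$ from
$$a\Big(\mathbb Z+\frac{j-1/2}{Q}\Big).$$
Each coordinate causes removal for at most one $j$. Thus each point is removed for at most $n$ values of $j$, and the origin is never removed.

For fixed $j$, what remains is a finite union of disjoint compact boxes of diameter at most $\eta$. Give them distinct labels in $[0,1]$, with label zero for the box containing the origin. Let $\operatorname{enc}_j$ equal the label on each box, and extend it continuously with values in $[0,1]$ by Tietze's theorem.

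Let $\operatorname{dec}_j$ map each label to a point of its box, with $\operatorname{dec}_j(0)=0$. Interpolate linearly between labels and extend by constants beyond them. These maps satisfy (6).

## References

[1] C. J. Boss, V. Srivastava, and H. K. Khalil, "Robust tracking of an unknown trajectory with a multi-rotor UAV: A high-gain observer approach," arXiv:2003.06390, 2020.

[2] F. Esfandiari and H. K. Khalil, "Output feedback stabilization of fully linearizable systems," *Int. J. Control*, vol. 56, 1992.

[3] A. Teel and L. Praly, "Global stabilizability and observability imply semi-global stabilizability by output feedback," *Systems & Control Letters*, vol. 22, 1994.

[4] L. B. Freidovich and H. K. Khalil, "Performance recovery of feedback-linearization-based designs," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[5] S. Kim, A. Pyrkin, and O. Borisov, "Robust quadcopter motion control using output feedback," arXiv:2605.14945, 2026.

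[6] X.-Q. Dao, N.-B. Le, and L.-M. Nguyen, "Actuator-aware observer inputs for cascade ADRC of quadrotors under rotor lag, measurement delay and sensor noise," arXiv:2610.39126, 2026.

[7] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Automatic Control*, vol. 15, 1970.

[8] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Math. Control Signals Systems*, vol. 7, 1994.

[9] M. Shinbrot, "On the analysis of linear and nonlinear systems," *Trans. ASME*, vol. 79, 1957.

[10] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

[11] A. N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition," *Dokl. Akad. Nauk SSSR*, vol. 114, 1957.

[12] R. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

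[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
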